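\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\title{Randomized Online Fair Division:\\
Asymptotically Optimal Ordinal Maximin Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\HP}{\textnormal{\textsc{HP}}}
\newcommand{\OSQ}{\textnormal{\textsc{OSQ}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}

\begin{document}
\maketitle

\begin{abstract}
Indivisible goods arrive one at a time and must be assigned on arrival to
\(n\) agents with nonnegative additive valuations. The input is fixed by a
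non-adaptive adversary, and the algorithm is told nothing about future goods.
We determine, as \(n\to\infty\), the fraction of the \(1\)-out-of-\(d\)
maximin share that a randomized algorithm can secure for all agents at once.
Uniformly over \(d\ge n\), the optimal factor is
\[
 \min\Bigl\{1,\frac{d-n}{n}\Bigr\}\pm o(1),
\]
both with high probability and under the expected realized criterion of Chen
and Long. The full share is attainable with high probability for
\(d=(2+o(1))n\), and the constant \(2\) cannot be lowered.
One ex-ante envy-free algorithm attains these guarantees for all \(d\)
simultaneously. Conversely, every algorithm has an input on which it beats
the displayed minimum by \(\eta\) with probability at most
\(5e^{-\Omega(\eta^2n)}\). This holds even if the algorithm is told the
number of goods and each agent's total and maximum value. We also show that
any positive factor with probability \(1-o(1)\) requires
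\(d-n=\omega(\sqrt n)\), while some \(d-n=O((n\log n)^{2/3})\) suffices.
\end{abstract}

\section{Introduction}

In \emph{online fair division} \cite{AAGW15}, resources are handed out as
they appear, and the allocator cannot see what is still to come. We consider
the fully online model for indivisible goods. There are \(n\ge2\) agents with
nonnegative additive valuations, the values of a good are revealed on its
arrival, and its recipient must be chosen at once and for good.

Deterministic algorithms achieve very little here. They cannot guarantee any
positive approximation even to proportionality up to one good (PROP1)
\cite{NT26}. Randomization helps when the adversary is non-adaptive. A
sequence of papers \cite{Choo,CTW26,CL26} has raised the PROP1 factor that
holds with high probability to the constant \(\frac{3-\sqrt5}{2}-o(1)\) of
Chen and Long \cite{CL26}.

PROP1, however, credits an agent with a good that she does not receive. If a
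single good accounts for a \(1/n\) fraction of her total value, then PROP1
allows her to leave with nothing, however many other goods there are.
Share-based notions instead bound the utility that she actually obtains. The
standard example is the maximin share (MMS) of Budish \cite{Budish}. An
agent's \emph{\(1\)-out-of-\(d\) MMS} is the most she can secure by dividing
the goods into \(d\) bundles and taking the worst one. The case \(d=n\) is
the usual MMS, and larger \(d\) gives its \emph{ordinal} relaxations
\cite{Budish,HSS22}.

Chen and Long \cite{CL26} propose MMS as a next target for their two
criteria, high-probability fairness and expected realized fairness. For
\(d=n\), no positive factor can be guaranteed with probability above \(5/6\)
\cite{CTW26}. The PROP1 algorithms just cited do not help for moderately
larger \(d\) either. On positively valued goods of widely separated
magnitudes, they all assign goods independently and uniformly, so they need
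\(\Omega(n\log n)\) goods merely to give each agent one. This leaves a basic
question: \emph{which maximin shares can be guaranteed with no knowledge of
the future?} We answer it asymptotically, with the exact constant, under
both criteria.

\subsection{Our Contributions}

Let \(\rho_d\in[0,1]\) be the largest fraction of the \(1\)-out-of-\(d\) MMS
that every agent receives in the realized allocation. Let
\(R_d^{\mathcal A}(n)\) be the worst-case expectation of \(\rho_d\) under
algorithm \(\mathcal A\). For \(d\ge n\), put
\[
 \varphi(n,d):=\min\Bigl\{1,\frac{d-n}{n}\Bigr\}.
\]
Corollaries~\ref{cor:positive} and~\ref{cor:negative} show that, against a
non-adaptive adversary and uniformly over \(d\ge n\),
\begin{equation}\label{eq:headline}
 \varphi(n,d)-O\!\left(\frac{(\log n)^{2/3}}{n^{1/3}}\right)
 \;\le\;\sup_{\mathcal A}R_d^{\mathcal A}(n)\;\le\;
 \varphi(n,d)+O\!\left(\sqrt{\frac{\log n}{n}}\right).
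\end{equation}
The same curve is the threshold for high-probability guarantees.

\paragraph{Guarantees for ordinal MMS.}
We introduce the \emph{Hidden Pile} algorithm (\(\HP\)). Its parameters
depend only on \(n\) and the failure probability \(\delta\), and it is exactly
ex-ante envy-free and proportional (Proposition~\ref{prop:marginals}). For
\(\delta=n^{-c}\) with fixed \(c>0\), there is an integer
\(D=n+O_c((n\log n)^{2/3})\) with the following property
(Theorem~\ref{thm:main}). On every fixed input, with probability at least
\(1-\delta\), \emph{every agent receives at least a \(1/D\) fraction of the
value that remains after her \(D\) best goods are deleted.}

This one event gives \(\rho_d\ge\varphi(n,d)-o(1)\) for all \(d\ge n\), and it
gives every agent her full \(1\)-out-of-\(2D\) MMS. The number of goods and
the range of their values are unrestricted.

\paragraph{A matching limitation.}
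For every algorithm, every \(d\ge n\), and every \(\eta\in(0,1]\), some fixed
input satisfies
\[
 \Prb\bigl(\rho_d\ge\varphi(n,d)+\eta\bigr)\le5e^{-\eta^2n/2048}
\]
(Theorem~\ref{thm:converse} and Corollary~\ref{cor:negative}). An algorithm
therefore cannot beat the curve by a fixed margin even if it settles for a
small constant success probability. The bound remains valid when the number
of goods and all agents' total and maximum values are announced.

In particular, the online threshold for the full share is \(d=(2+o(1))n\),
whereas \(d=n+o(n)\) suffices offline \cite{EG26}. More generally, for every
fixed \(\ell\), the online threshold for the \(\ell\)-out-of-\(d\) MMS is
\(d=(\ell+1+o(1))n\).

\paragraph{The cost of different valuations.}
When all valuations are identical, the greedy rule gives a positive factor for
every \(d\ge n\). For general valuations, a positive factor with probability
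\(1-o(1)\) requires \(d-n=\omega(\sqrt n)\), however small the factor is
(Theorem~\ref{thm:sqrt}). Thus the excess \(D-n\) in our guarantee must grow
polynomially. We do not determine its exponent, which lies between \(1/2\)
and \(2/3\).

\paragraph{Paper organization.}
Section~\ref{sec:model} gives the definitions and three elementary
inequalities. Section~\ref{sec:alg} describes and analyzes \(\HP\).
Section~\ref{sec:lim} proves the two limitations.

\subsection{Related Work}

\paragraph{Randomized online fair division.}
Choo et al.\ \cite{Choo} show that independent uniform allocation is
\(\Theta(1/\log(n/\delta))\)-PROP1 with probability \(1-\delta\). Cohen et
al.\ \cite{CTW26} improve the factor to \(\Omega(1/\log\log(n/\delta))\).
They also prove the \(5/6\) bound for MMS, and they obtain MMS approximations
when every good is small relative to the proportional share. The work closest
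to our algorithm is the Ordered Scale Quota rule (\(\OSQ\)) of Chen and Long
\cite{CL26}. We borrow its architecture, in which goods pass through one
filter per agent, and its plan of propagating a product inequality along the
filters. Our filter is different, because a share guarantee needs
coordination across value scales. It also requires a different product
inequality.

\paragraph{Ordinal maximin shares offline.}
Hosseini et al.\ \cite{HSS22} prove that
\(\ell\)-out-of-\(\lfloor(\ell+\frac12)n\rfloor\) MMS allocations exist.
Akrami et al.\ \cite{AGST24} obtain \(1\)-out-of-\(4\lceil n/3\rceil\) MMS,
and Ezra and Garbuz \cite{EG26} obtain \(1\)-out-of-\((n+o(n))\) MMS; see also
Feige and Grinberg \cite{FG26}. These results use the entire input.

\paragraph{Additional information.}
Knowing the total values does not give a deterministic algorithm any positive
MMS factor when \(n\ge3\) \cite{ZBW23}. If the shares themselves are
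announced, the optimal deterministic factor is \((1+o(1))/\log n\)
\cite{BEF26,CZ26}, and at most \(\lceil n/2\rceil\) agents can be guaranteed
their full MMS, which is tight \cite{CZ26}. Running \(\HP\) on a designated
set of \((\frac12-o(1))n\) agents gives all of them their full
\(n\)-bundle MMS with high probability, with no announcement at all.

\paragraph{Machine covering.}
With identical valuations and \(d=n\), our problem is online machine
covering. Graham's greedy rule \cite{Graham} has the optimal deterministic
factor \(1/n\) \cite{Woeginger}. Azar and Epstein \cite{AE98} show that the
optimal expected factor is \(n^{-1/2}\) up to logarithmic terms, which already
implies the upper bound in \eqref{eq:headline} at the endpoint \(d=n\).
Geometrically growing inputs, like the one in
Section~\ref{sec:converse}, are familiar from lower bounds for makespan
scheduling \cite{CVW94,Sgall}.

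\section{Model and Fairness Guarantees}\label{sec:model}

\subsection{Model and realized fairness scores}

The agents are \([n]=\{1,\ldots,n\}\), with \(n\ge2\). An input \(I\) is a
finite sequence of \(m\) goods, forming a set \(M\), with values
\(v_i(g)\ge0\) that extend additively to bundles. When \(g\) arrives, the
algorithm sees \((v_i(g))_{i\in[n]}\) and assigns \(g\) irrevocably. It does
not know \(m\). The input is chosen before the algorithm's random choices.
For the final allocation \((A_1,\ldots,A_n)\), write \(U_i=v_i(A_i)\) and
\(V_i=v_i(M)\). Let \(b_i\) be the largest value of agent \(i\) for a good
outside \(A_i\), or zero if there is none. The allocation is
\(\alpha\)-PROP1 if \(U_i+b_i\ge\alpha V_i/n\) for every \(i\). Logarithms
are natural.

For integers \(1\le\ell\le d\), the \(\ell\)-out-of-\(d\) MMS of agent \(i\) is
\[
 \mu_i^{\ell,d}=\max_{(M_1,\ldots,M_d)}\;
 \min_{H\subseteq[d],\,|H|=\ell}\;\sum_{h\in H}v_i(M_h),
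\]
where the maximum is over partitions of \(M\) into \(d\) possibly empty
bundles. Put \(\mu_i^d=\mu_i^{1,d}\). This value is nonincreasing in \(d\),
and \(\mu_i^{\ell,d}\ge\ell\mu_i^d\). The realized score is
\[
 \rho_d=\max\bigl\{\alpha\in[0,1]:U_i\ge\alpha\mu_i^d
 \text{ for every }i\bigr\}.
\]

Let \(V_i^{(D)}\) be the value of agent \(i\) for the goods that remain after
her \(D\) most valuable goods are deleted. It is zero if \(m\le D\). The
following facts are standard.

\begin{lemma}\label{lem:basic}
For every agent \(i\) and all integers \(D\ge0\) and \(d\ge1\):
\begin{enumerate}
\item[(a)] \(V_i^{(D)}\ge(d-D)\mu_i^{\ell,d}/\ell\) whenever
 \(1\le\ell\le d-D\);
\item[(b)] if each good in turn is added to a least valuable one of \(d\)
 bundles, every bundle ends with value at least \(V_i^{(d-1)}/d\);
\item[(c)] \(V_i\le V_i^{(D)}+U_i+Db_i\) in every allocation.
\end{enumerate}
\end{lemma}

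\begin{proof}
For (a), deleting \(D\) goods leaves at least \(d-D\) bundles of an optimal
partition intact. Any \(\ell\) of them are together worth at least
\(\mu_i^{\ell,d}\), and averaging gives the claim. For (b), let \(z\) be the
value of a poorest final bundle, and delete the last good from each other
nonempty bundle. At most \(d-1\) goods are deleted, and every bundle is then
worth at most \(z\). For (c), the deleted goods in \(A_i\) are together worth
at most \(U_i\), and each other deleted good is worth at most \(b_i\).
\end{proof}

\subsection{High-probability and expected realized guarantees}

We use the two criteria of Chen and Long \cite{CL26}. An algorithm guarantees
the factor \(\alpha\) with confidence \(1-\delta\) if
\(\Prb(\rho_d\ge\alpha)\ge1-\delta\) on every fixed input. Its expected
realized guarantee is
\[
 R_d^{\mathcal A}(n)=\inf_I\E\bigl[\rho_d(\mathcal A,I)\bigr].
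\]
In both criteria, the worst-off agent is identified separately in each
realized allocation.

\subsection{Relation to ex-ante and ex-post fairness}

If every good goes to every agent with probability \(1/n\), then
\(\E[v_i(A_j)]=V_i/n\) for all \(i,j\). The algorithm is then ex-ante
envy-free and proportional.

No positive factor can hold with probability one, whatever the value of
\(d\). Indeed, Lemma~\ref{lem:basic}(b) gives \(V_i^{(d)}\le d\mu_i^d\). By
part (c), \(\rho_d\ge\alpha>0\) then implies
\(V_i\le(1+d/\alpha)(U_i+b_i)\), which is a positive PROP1 factor independent
of the input. No deterministic online algorithm has such a factor
\cite[Theorem~3.1]{NT26}, and neither does a randomized algorithm that must
always succeed \cite[Lemma~2.1]{CL26}.

\section{Guarantees for Ordinal Maximin Shares}\label{sec:alg}

We now present \(\HP\). With high probability it gives each agent essentially
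the guarantee of Lemma~\ref{lem:basic}(b) for \(n+o(n)\) bundles, although the
agents' valuations may be unrelated.

\subsection{The Hidden Pile Algorithm}

\paragraph{High-level idea.}
The agents stand in a line. Each agent sorts the goods that reach her into
piles, which she keeps balanced according to her own valuation. She owns one
pile, chosen at random in advance. Goods placed on her other piles are only
recorded there, and they move on to the next agent.

Exact greedy balancing could put many goods that a later agent needs on one
pile. Each good is therefore placed on a random pile within a \emph{window}
of the poorest piles. A narrow window protects the owner, and a wide window
protects the agents behind her. With \(k\) piles, a width of roughly
\(k^{2/3}\) serves both purposes.

\paragraph{Formal description.}
Given \(\delta\in(0,1)\), set
\[
 L=\log(2n/\delta),\qquad r_0=\lceil33^3L^2\rceil,\qquad N=r_0+n.
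\]
There are \(n\) filters, numbered \(N,N-1,\ldots,r_0+1\) in the order in which
goods visit them. For \(r_0<r\le N\), put \(\Delta_r=(Lr)^{2/3}\) and
\begin{equation}\label{eq:parameters}
 k_r=\lceil r+13\Delta_r\rceil,\qquad
 w_r=\lceil\Delta_r/L\rceil+1,\qquad
 B_r=r+33\Delta_r.
\end{equation}
Filter \(r\) has \(k_r\) piles and window size \(w_r\). The number \(B_r\)
appears only in the analysis. We have not optimized the constants.

Write \(\varepsilon_r=\Delta_r/r=(L^2/r)^{1/3}\), which decreases in \(r\).
The definitions give
\begin{equation}\label{eq:facts}
 L>1,\qquad \varepsilon_r\le\frac1{33},\qquad
 \Delta_r=\frac{L^2}{\varepsilon_r^2},\qquad
 B_r\le2r,\qquad 2\le w_r\le k_r.
\end{equation}

\begin{algorithm}[H]
\caption{Hidden Pile (\(\HP(\delta)\))}
\begin{algorithmic}[1]
\Require \(n\ge2\) agents and \(\delta\in(0,1)\). All draws are independent.
\State Match the agents to the filters uniformly at random; let \(i_r\) own filter \(r\).
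\State At each filter \(r\), create \(k_r\) empty piles and draw \(W_r\) uniformly from \([k_r]\).
\For{each arriving good \(g\)}
 \For{\(r=N,N-1,\ldots,r_0+1\)}
  \State Let the window be the \(w_r\) piles of least \(v_{i_r}\)-value, breaking ties by index.
  \State Record \(g\) on a uniformly random pile of the window.
  \If{that pile is \(W_r\)}
   \State Give \(g\) to \(i_r\) and proceed to the next good.
  \EndIf
 \EndFor
 \State Give \(g\) to a uniformly random agent.
\EndFor
\end{algorithmic}
\end{algorithm}

The value of a pile counts all goods recorded on it, including those that were
forwarded. Hence \emph{the piles of filter \(r\) evolve independently of
\(W_r\)}. The number of operations per good is polynomial in \(n\) and \(L\).

\begin{proposition}[Uniform marginals]\label{prop:marginals}
On every fixed input, \(\HP(\delta)\) gives each good to each agent with
probability \(1/n\). It is therefore ex-ante envy-free and proportional.
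\end{proposition}

\begin{proof}
Condition on the matching of agents to filters. Whether \(g\) reaches filter
\(r\), and the pile on which it is recorded, are independent of \(W_r\). Thus
\(g\) is accepted at filter \(r\) with probability
\(\pi_r=k_r^{-1}\prod_{j=r+1}^N(1-1/k_j)\), whatever the matching is. Each
agent owns a uniformly random filter, so she receives \(g\) with probability
\(\frac1n\sum_r\pi_r+\frac1n(1-\sum_r\pi_r)=\frac1n\).
\end{proof}

\subsection{The Main Share Guarantee}

From now on, fix the input and the matching of agents to filters. Let \(J_r\)
be the random sequence of goods that reach filter \(r\). It is independent of
the draws made at that filter. For weights \((a_g)_{g\in M}\), write
\(a(J)=\sum_{g\in J}a_g\).

The proof has two parts. We first show that an agent is well served if enough
truncated value reaches her filter. We then show that the preceding filters
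let enough of it through.

\begin{lemma}[Pile certificate]\label{lem:certificate}
Let agent \(i\) own a filter with \(k\) piles and window size \(w\). For
\(\tau,z>0\), define
\[
 a_g=\frac{\min\{v_i(g),\tau\}}{\tau+z}\in[0,1].
\]
If the filter receives a fixed sequence \(J\) with \(a(J)\ge k+2w(L+1)\), then
the owned pile ends with value at least \(z\) with probability at least
\(1-e^{-L}\).
\end{lemma}

\begin{proof}
Fix the index \(W\) of the owned pile. Call a good \emph{exposed} if pile
\(W\) is in the window when the good arrives. Let \(X\) be the total weight of
the exposed goods, and let \(X'\) be the final weight of pile \(W\).

Conditional on the past, an exposed good \(g\) is recorded on \(W\) with
probability \(1/w\). Since \(1-e^{-a}\ge a/2\) on \([0,1]\),
\[
 \E\bigl[e^{-a_g\ind\{g\text{ is recorded on }W\}}\bigm|\text{past}\bigr]
 =1-\frac{1-e^{-a_g}}{w}\le e^{-a_g/(2w)}.
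\]
Unexposed goods contribute to neither \(X\) nor \(X'\). Taking conditional
expectations one good at a time gives \(\E[e^{X/(2w)-X'}]\le1\).

Suppose that pile \(W\) ends with value less than \(z\). Then \(X'<1\). Every
unexposed good was recorded on a pile no richer than \(W\), so that pile had
value less than \(z\) at the time. Consider the goods recorded on any one pile
while its value is less than \(z\). All but the last have total value less
than \(z\), and the last has truncated value at most \(\tau\). Their total
weight is therefore at most one.

It follows that the unexposed goods have total weight at most \(k\). Thus
\(X\ge2w(L+1)\) and \(X/(2w)-X'\ge L\). By Markov's inequality, this has
probability at most \(e^{-L}\).
\end{proof}

A filter uses the same hidden pile throughout the input, so its decisions on
different goods can be positively correlated. The comparison with independent
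forwarding used for \(\OSQ\) in \cite{CL26} is therefore unavailable. We
compare instead with a filter that is switched on with probability \(w/k\) and,
when on, accepts each good independently with probability \(1/w\).

\begin{lemma}[One-filter product inequality]\label{lem:filter}
Suppose that a filter with \(k\) piles and window size \(w\) receives a fixed
sequence \(J\) and forwards the subsequence \(J'\). Let
\(\xi\sim\operatorname{Bernoulli}(w/k)\). For all fixed \(u_g\in(0,1]\),
\[
 \E\Bigl[\prod_{g\in J'}u_g\Bigr]
 \le\E_\xi\Bigl[\prod_{g\in J}
 \Bigl(1-\Bigl(1-\frac\xi w\Bigr)(1-u_g)\Bigr)\Bigr].
\]
\end{lemma}

\begin{proof}
At any time, let \(Z_h\ge1\) be the product of \(1/u_g\) over the goods on pile
\(h\), and define
\[
 \Psi=1+\frac1w\sum_{h=1}^k(Z_h-1).
\]
Initially \(\Psi=1\). Every term \(Z_h-1\) is nonnegative, so the average of
\(Z_h\) over any \(w\) piles is at most \(\Psi\). When \(g\) arrives, the
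conditional expected increase of \(\Psi\) is therefore
\[
 \frac{1/u_g-1}{w}\cdot\frac1w\sum_{h\text{ in the window}}Z_h
 \le\frac{1/u_g-1}{w}\,\Psi.
\]
Consequently the final value satisfies
\(\E[\Psi]\le\prod_{g\in J}\bigl(1+(1/u_g-1)/w\bigr)\).

The owned index \(W\) is uniform and independent of the piles, so
\(\E[Z_W]=1-\frac wk+\frac wk\E[\Psi]\). Since
\(\prod_{g\in J'}u_g=Z_W\prod_{g\in J}u_g\), we obtain
\[
 \E\Bigl[\prod_{g\in J'}u_g\Bigr]
 \le\Bigl(1-\frac wk\Bigr)\prod_{g\in J}u_g
 +\frac wk\prod_{g\in J}\Bigl(u_g+\frac{1-u_g}{w}\Bigr).
\]
The two terms correspond to \(\xi=0\) and \(\xi=1\).
\end{proof}

The bound does not involve the owner's valuation, and it is an average of
products of the original form. It can thus be iterated. Let
\(\xi_j\sim\operatorname{Bernoulli}(w_j/k_j)\) be independent of each other
and of the algorithm, and put
\[
 Q_r=\prod_{j=r+1}^N\Bigl(1-\frac{\xi_j}{w_j}\Bigr).
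\]

\begin{lemma}[Exponential-moment bound]\label{lem:mgf}
For all fixed weights \(a_g\in[0,1]\), every filter \(r\), and every
\(\lambda>0\),
\[
 \E\bigl[e^{-\lambda a(J_r)}\bigr]
 \le\E\bigl[\exp\bigl(-(1-e^{-\lambda})\,a(M)\,Q_r\bigr)\bigr].
\]
\end{lemma}

\begin{proof}
We show by downward induction on \(r\) that, for all fixed \(u_g\in(0,1]\),
\begin{equation}\label{eq:product}
 \E\Bigl[\prod_{g\in J_r}u_g\Bigr]
 \le\E\Bigl[\prod_{g\in M}\bigl(1-Q_r(1-u_g)\bigr)\Bigr].
\end{equation}
For \(r=N\), every good reaches the filter and \(Q_N=1\), so equality holds.

For \(r<N\), condition on \(J_{r+1}\) and apply Lemma~\ref{lem:filter} to
filter \(r+1\). This bounds the left side of \eqref{eq:product} by
\(\E[\prod_{g\in J_{r+1}}u'_g]\), where
\[
 1-u'_g=\Bigl(1-\frac{\xi_{r+1}}{w_{r+1}}\Bigr)(1-u_g).
\]
For each value of \(\xi_{r+1}\), the numbers \(u'_g\in(0,1]\) are fixed, so the
induction hypothesis applies to them. The identity
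\(Q_{r+1}(1-u'_g)=Q_r(1-u_g)\) completes the induction.

Now take \(u_g=e^{-\lambda a_g}\) in \eqref{eq:product}, and use
\(1-x\le e^{-x}\) and \(1-e^{-\lambda a_g}\ge(1-e^{-\lambda})a_g\).
\end{proof}

The random variable \(Q_r\) does not depend on the input. The parameters in
\eqref{eq:parameters} are chosen to control its lower tail.

\begin{lemma}[Surviving weight]\label{lem:survival}
If fixed weights \(a_g\in[0,1]\) satisfy \(a(M)\ge B_N\), then for every filter
\(r\),
\[
 \Prb\bigl(a(J_r)<r+19\Delta_r\bigr)\le e^{-L}.
\]
\end{lemma}

\begin{proof}
Write \(Q_r=e^{-Y}\), where \(Y=\sum_{j=r+1}^N\theta_j\xi_j\) and
\(\theta_j=-\log(1-1/w_j)\). By \eqref{eq:parameters} and \eqref{eq:facts},
\begin{equation}\label{eq:theta}
 \theta_j\le\frac1{w_j-1}\le\frac L{\Delta_j}=\frac{\varepsilon_j^2}{L},
 \qquad w_j\theta_j\le1+\varepsilon_j^2\le2.
\end{equation}

\emph{The mean of \(Y\).}
We have \(B_j/k_j\le(1+33\varepsilon_j)/(1+13\varepsilon_j)\le1+20\varepsilon_j\).
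Hence, for \(r<j\le N\),
\[
 B_j\,\E[\theta_j\xi_j]=\frac{B_j}{k_j}\,w_j\theta_j
 \le(1+20\varepsilon_j)(1+\varepsilon_j^2)
 \le1+22\varepsilon_j\le B_j-B_{j-1}.
\]
The last step holds because \(x\mapsto x+33(Lx)^{2/3}\) is concave and has
derivative \(1+22\varepsilon_j\) at \(j\). Thus
\(e^{-\E[\theta_j\xi_j]}\ge1-\E[\theta_j\xi_j]\ge B_{j-1}/B_j\). Multiplying
over \(j\) gives \(e^{-\E Y}\ge B_r/B_N\), and therefore
\begin{equation}\label{eq:linearize}
 a(M)\,Q_r\ge B_re^{-(Y-\E Y)}\ge B_r\bigl(1-(Y-\E Y)\bigr).
\end{equation}

\emph{The fluctuations of \(Y\).}
Set \(\lambda=L/\Delta_r=\varepsilon_r^2/L\) and
\(\beta=(1-e^{-\lambda})B_r\). Then \(\beta\le2\lambda r=2L/\varepsilon_r\), so
\(\beta\theta_j\le2\varepsilon_r\le1\) for \(j>r\). A Bernoulli variable
\(\xi\) with mean \(p\) satisfies
\(\E[e^{x(\xi-p)}]\le e^{p(e^x-1-x)}\le e^{px^2}\) for \(x\in[0,1]\). Moreover,
\eqref{eq:theta} and \(k_j\ge j\) give
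\[
 \sum_{j=r+1}^N\frac{w_j}{k_j}\theta_j^2
 \le\sum_{j>r}\frac{2L^{1/3}}{j^{5/3}}
 \le\frac{3L^{1/3}}{r^{2/3}}=\frac{3\varepsilon_r^2}{L}.
\]
By independence,
\(\E[e^{\beta(Y-\E Y)}]\le\exp(3\beta^2\varepsilon_r^2/L)\le e^{12L}\).

\emph{The tail bound.}
Since \(1-e^{-\lambda}\ge\lambda-\lambda^2/2\) and \(B_r\le2r\), we have
\[
 \beta\ge\lambda B_r-\lambda^2r=\lambda B_r-\varepsilon_r\ge\lambda B_r-L.
\]
Lemma~\ref{lem:mgf} and \eqref{eq:linearize} now give
\[
 \E\bigl[e^{-\lambda a(J_r)}\bigr]
 \le e^{-\beta}\,\E\bigl[e^{\beta(Y-\E Y)}\bigr]
 \le e^{-\lambda B_r+13L}.
\]
Finally, \(r+19\Delta_r=B_r-14\Delta_r\). Markov's inequality bounds the
probability in the statement by \(e^{-14\lambda\Delta_r+13L}=e^{-L}\).
\end{proof}

We combine the two parts by truncating each valuation at a single level. That
level depends on the whole input, but it is used only in the analysis.

\begin{theorem}[High-probability share guarantee]\label{thm:main}
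Let \(n\ge2\), \(\delta\in(0,1)\), and \(L=\log(2n/\delta)\), and set
\[
 D:=\lceil B_N\rceil=n+O\bigl((nL)^{2/3}+L^2\bigr).
\]
On every fixed input, with probability at least \(1-\delta\), the allocation of
\(\HP(\delta)\) satisfies
\begin{equation}\label{eq:main}
 U_i\ge\frac{V_i^{(D)}}{D}\qquad\text{for every agent }i.
\end{equation}
On this event, \(U_i\ge\frac{d-D}{\ell D}\,\mu_i^{\ell,d}\) for all \(i\), all
\(d>D\), and all \(1\le\ell\le d-D\).
\end{theorem}

\begin{proof}
The estimate for \(D\) follows from \(N=n+O(L^2)\) and
\((LN)^{2/3}\le(Ln)^{2/3}+(Lr_0)^{2/3}\).

Fix an agent \(i\), let \(r\) be her filter, and put \(z=V_i^{(D)}/D\). There
is nothing to prove if \(z=0\). Otherwise her \(D\)-th largest value \(\tau\)
is positive, and
\[
 \sum_{g\in M}\min\{v_i(g),\tau\}=D\tau+V_i^{(D)}=D(\tau+z).
\]
The weights of Lemma~\ref{lem:certificate} thus satisfy \(a(M)=D\ge B_N\). By
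Lemma~\ref{lem:survival}, \(a(J_r)\ge r+19\Delta_r\) except with probability
\(e^{-L}\). This is enough for Lemma~\ref{lem:certificate}, because
\(\Delta_r\ge33^2L^2\) and
\[
 k_r+2w_r(L+1)\le r+13\Delta_r+1+4L\Bigl(\frac{\Delta_r}{L}+2\Bigr)
 \le r+19\Delta_r.
\]
Conditioning on \(J_r\) and applying that lemma gives
\(\Prb(U_i<z)\le2e^{-L}=\delta/n\).

A union bound over the agents proves \eqref{eq:main} for every matching of
agents to filters, and hence for the random matching. The final assertion
follows from Lemma~\ref{lem:basic}(a).
\end{proof}

\begin{corollary}[High-probability and expected guarantees]\label{cor:positive}
Fix \(c>0\), let \(\delta=n^{-c}\), and let \(D=n+O_c((n\log n)^{2/3})\) be as
in Theorem~\ref{thm:main}. On every fixed input, with probability at least
\(1-n^{-c}\), both of the following hold:
\begin{enumerate}
\item[(a)] \(\rho_d\ge\varphi(n,d)-O_c\bigl((\log n)^{2/3}n^{-1/3}\bigr)\) for
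 every \(d\ge n\);
\item[(b)] for every \(\ell\ge1\), each agent receives her full
 \(\ell\)-out-of-\((\ell+1)D\) MMS.
\end{enumerate}
Moreover, uniformly over \(d\ge n\),
\[
 R_d^{\HP(1/n)}(n)\ge\varphi(n,d)-O\bigl((\log n)^{2/3}n^{-1/3}\bigr).
\]
\end{corollary}

\begin{proof}
Assume \eqref{eq:main}. For \(n\le d\le2n\),
\[
 \rho_d\ge\frac dD-1=\varphi(n,d)-\frac{d(D-n)}{nD}
 \ge\varphi(n,d)-\frac{2(D-n)}{n},
\]
where the first inequality is trivial if \(d\le D\). For \(d>2n\), use
\(\rho_d\ge\rho_{2n}\). This proves (a). Part (b) is the case
\(d=(\ell+1)D\) of the theorem. For \(c=1\), the failure event lowers the
expectation by at most \(1/n\).
\end{proof}

These share guarantees do not come at the expense of PROP1. By
Lemma~\ref{lem:basic}(c), the event \eqref{eq:main} gives
\(V_i\le(D+1)(U_i+b_i)\), so the same allocation is \(\frac n{D+1}\)-PROP1.

\section{Limitations for Share-Based Fairness}\label{sec:lim}

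Both proofs in this section use Yao's principle \cite{Yao}. We give a
distribution on finitely many inputs and bound the success probability of
every deterministic rule. Averaging over the random tape extends the bound to
any randomized algorithm, and some fixed input in the support then satisfies
it.

\subsection{A Matching Upper Bound}\label{sec:converse}

\begin{theorem}[Success probabilities above the curve]\label{thm:converse}
Let \(d\ge n\ge2\) and \(1\le t<n\) be integers. For every randomized online
algorithm, there is a fixed input on which every \(\mu_i^d\) is positive and
\[
 \Prb\Bigl(U_i>\frac{d-n+t}{n-t}\,\mu_i^d\text{ for every }i\Bigr)
 \le5\exp\Bigl(-\frac{t^2}{32n}\Bigr).
\]
This holds even if the algorithm is told \(m\), and the values \(V_i\) and
\(\max_gv_i(g)\) for every \(i\), in advance.
\end{theorem}

The goods will arrive in levels of increasing size, with slightly fewer goods
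per level than agents. A potential argument shows that an agent who misses a
level falls below the target, unless she has received a spare good earlier.
There are too few goods for this, so many agents fall below the target at some
level. To prevent the algorithm from repairing these shortfalls, a few random
agents stop valuing goods after each level.

\begin{proof}
Put \(c=n-t\), \(q=d-c\), and \(K=4d\). The factor in the statement is \(q/c\).

\emph{The goods.}
Level \(0\) consists of \(q^K\) goods of size one. For \(j=1,\ldots,K\), level
\(j\) consists of \(c\) goods of integer size \(x_j=d^{j-1}q^{K-j}\). The
levels arrive in order. By induction, the total size of levels \(0,\ldots,j\)
is \(S_j=d^jq^{K-j}\), so
\begin{equation}\label{eq:sizes}
 S_j=d\,x_j,\qquad S_{j-1}=q\,x_j\qquad(1\le j\le K).
\end{equation}
As a normalization, also set \(x_0=S_0/d\). Then \(x_{j-1}/x_j=q/d\) for
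\(1\le j\le K\).

For \(j\ge1\), we claim that levels \(0,\ldots,j\) can be divided into \(d\)
bundles of size exactly \(x_j\). Use the \(c\) goods of level \(j\) as
singletons. The other goods have total size \(qx_j\), and we pack them into
\(q\) bins of capacity \(x_j\), in decreasing order of level. The total free
space always equals the total size of the unpacked goods. When a good of level
\(h\ge1\) is to be packed, this is at least \(S_{h-1}=qx_h\), so one of the
\(q\) bins has room for it. The unit goods then fill the remaining integer
gaps. This proves the claim.

\emph{The valuations.}
Initially all agents are active. After each level \(j=1,\ldots,K\), each active
agent \emph{leaves} independently with probability
\[
 p=\frac{t}{4nK}.
\]
All these coins are drawn before the run. Let \(T_i\in[K]\) be the last level
during which agent \(i\) is active. She values each good of levels
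\(0,\ldots,T_i\) at its size and each good of a later level at zero.

Two closing goods end the input. Agent \(i\) values them at \(S_K-S_{T_i}\) and
\(S_K\). Every input in the support has the same length, and every agent has
total value \(2S_K\) and maximum value \(S_K\). The announcements therefore
reveal nothing about the coins. By the claim, \(\mu_i^d\ge x_{T_i}>0\).

Fix a deterministic rule, and let \(U_i^j\) be the utility of agent \(i\) after
level \(j\). For \(1\le j\le T_i\), call her \emph{poor at level \(j\)} if
\(U_i^j\le(q/c)x_j\). Suppose that she is poor at level \(j\), leaves right
after it, and receives neither closing good. Then \(U_i\le(q/c)\mu_i^d\).
Hence the rule succeeds only if the number \(Z\) of agents who leave while poor
is at most two.

\emph{Poor agents are frequent.}
For \(0\le j\le T_i\), define
\[
 y_i^j=\frac{U_i^j}{x_j}-\frac dc,\qquad
 \Phi_i^j=\max\{0,\lceil y_i^j\rceil\}.
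\]
Let \(1\le j\le T_i\), and suppose that agent \(i\) receives \(e_i^j\) goods of
level \(j\). Since \(d-q=c\),
\[
 y_i^j=\frac qd\,y_i^{j-1}+e_i^j-1,
\]
and she is poor at level \(j\) exactly when \(y_i^j\le-1\). We claim that
\begin{equation}\label{eq:potential}
 \Phi_i^j\le\Phi_i^{j-1}+e_i^j-1+\ind\{i\text{ is poor at level }j\}.
\end{equation}
If she is poor, the left side is zero and the right side is nonnegative.
Otherwise \(\lceil y_i^j\rceil\ge0\). As \(e_i^j\) is an integer and
\(0<q/d<1\),
\[
 \Phi_i^j=\lceil y_i^j\rceil
 =\Bigl\lceil\frac qd\,y_i^{j-1}\Bigr\rceil+e_i^j-1
 \le\Phi_i^{j-1}+e_i^j-1.
\]
This proves \eqref{eq:potential}.

Since \(d/c\ge1\), we have \(\Phi_i^0\le U_i^0/x_0\), and so
\(\sum_i\Phi_i^0\le S_0/x_0=d\). Let \(P_j\) be the number of agents who are
poor at level \(j\), and put \(P=\sum_{j=1}^KP_j\). Let \(X\) be the total
number of agents who leave. Each level \(j\ge1\) has \(c\) goods and at least
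\(n-X\) active agents. Summing \eqref{eq:potential} over all \(i\) and
\(1\le j\le T_i\), and using \(\Phi_i^{T_i}\ge0\), gives
\[
 P\ge K(n-X-c)-d=K(t-X)-d.
\]
Because \(d\le Kt/4\), it follows that
\begin{equation}\label{eq:many}
 X<t/2\quad\Longrightarrow\quad P\ge Kt/4.
\end{equation}

\emph{Some poor agents leave.}
The number \(P_j\) is determined by the coins for the levels before \(j\), so
it is independent of the coins for level \(j\). Given the earlier coins, the
number \(Z_j\) of poor agents who leave after level \(j\) is therefore
\(\operatorname{Bin}(P_j,p)\), and \(2^{-Z_j}\) has conditional expectation
\((1-p/2)^{P_j}\). Since \(Z=\sum_jZ_j\), iterating over the levels gives
\[
 \E\bigl[2^{-Z}(1-p/2)^{-P}\bigr]=1.
\]
By Markov's inequality,
\[
 \Prb\bigl(Z\le2\text{ and }P\ge Kt/4\bigr)
 \le4e^{-pKt/8}=4e^{-t^2/(32n)}.
\]
Finally, \(X\) is binomial with mean at most \(nKp=t/4\). Hence
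\[
 \Prb(X\ge t/2)\le2^{-t/2}\,\E[2^X]\le2^{-t/2}e^{t/4}
 \le e^{-t/32}\le e^{-t^2/(32n)}.
\]
Together with \eqref{eq:many}, these bounds give
\(\Prb(Z\le2)\le5e^{-t^2/(32n)}\) for every deterministic rule. Yao's principle
completes the proof.
\end{proof}

\begin{corollary}[High-probability and expected upper bounds]\label{cor:negative}
Let \(d\ge n\), and let \(\mathcal A\) be a randomized online algorithm, which
may be given the information listed in Theorem~\ref{thm:converse}.
\begin{enumerate}
\item[(a)] For every \(\eta\in(0,1]\), some fixed input has
 \(\Prb(\rho_d\ge\varphi(n,d)+\eta)\le5e^{-\eta^2n/2048}\).
\item[(b)] \(R_d^{\mathcal A}(n)\le\varphi(n,d)+O\bigl(\sqrt{(\log n)/n}\bigr)\),
 uniformly in \(d\).
\item[(c)] Fix \(\ell\ge1\) and \(\eta\in(0,1]\). If \(n\) is sufficiently large
 and \(d\le(\ell+1-\eta)n\), then on some fixed input all agents receive their
 \(\ell\)-out-of-\(d\) MMS with probability at most
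 \(e^{-\Omega_{\ell,\eta}(n)}\).
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (a) and (b) are trivial for \(d>2n\), where \(\varphi(n,d)=1\). For
\(d\le2n\),
\begin{equation}\label{eq:gap}
 \frac{d-n+t}{n-t}=\varphi(n,d)+\frac{td}{n(n-t)}
 \le\varphi(n,d)+\frac{2t}{n-t}.
\end{equation}

In (a), the stated bound exceeds one if \(\eta n<4\). Otherwise take
\(t=\lfloor\eta n/4\rfloor\ge\eta n/8\). Then \(2t/(n-t)<\eta\), and
Theorem~\ref{thm:converse} gives the claim.

For (b), let \(n\) be large and take \(t=\lceil4\sqrt{n\log n}\,\rceil\). On the
resulting input, \(\rho_d\) exceeds the right side of \eqref{eq:gap} with
probability at most \(5/\sqrt n\), and it never exceeds one.

For (c), take \(t=\lfloor\eta n/(2\ell+2)\rfloor\). Then \(d<(\ell+1)(n-t)\),
so the factor in Theorem~\ref{thm:converse} is less than \(\ell\). The claim
follows from \(\mu_i^{\ell,d}\ge\ell\mu_i^d>0\).
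\end{proof}

For the usual MMS, part (a) shows that any fixed positive factor has
exponentially small success probability in the worst case. The bound of
\(5/6\) in \cite{CTW26} is weaker for such factors, but it applies to
arbitrarily small ones. We turn to that regime next.

\subsection{A Square-Root Barrier for Positive Factors}

With identical valuations, parts (a) and (b) of Lemma~\ref{lem:basic} show that
the greedy rule achieves \(\rho_d\ge\min\{1,(d-n+1)/n\}\) with certainty. With
different valuations, a positive factor needs many more bundles. The next
theorem extends to \(d>n\) the kind of impossibility that Cohen et al.\
\cite[Theorem~5.3]{CTW26} prove for \(d=n\), also with about \(3n/2\) goods.

\begin{theorem}[Positive factors]\label{thm:sqrt}
Let \(d\ge n\ge2\) and \(\alpha\in(0,1]\). For every randomized fully online
algorithm, there is a fixed input with at most \(3\lceil d/2\rceil\) goods on
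which
\[
 \Prb(\rho_d<\alpha)\ge\frac12\,
 \Prb\Bigl(\operatorname{Bin}\bigl(n,\tfrac12\bigr)>\frac n2+\frac{3(d-n+1)}2\Bigr).
\]
Consequently, a positive factor with confidence \(1-o(1)\) requires
\(d-n=\omega(\sqrt n)\), even if the factor depends on \(n\).
\end{theorem}

\begin{proof}
Put \(\kappa=\lceil d/2\rceil\) and choose \(H>\kappa/\alpha\). There are three
blocks of \(\kappa\) goods. Each agent is independently \emph{rising} or
\emph{falling}, with equal probability. A rising agent values the goods of the
three blocks at \(1\), \(H\), and \(H\), respectively. A falling agent values
them at \(1\), \(H^{-2}\), and \(H^{-1}\). An independent fair coin selects the
short input, consisting of the first two blocks, or the long input, consisting
of all three.

On the short input, each agent has \(2\kappa\ge d\) positively valued goods.
Her share is positive, so she must receive a good. On the long input, a rising
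agent has share at least \(H\), and the first block is worth only
\(\kappa<\alpha H\) to her. She must therefore receive a good from block two or
three. A falling agent has share at least \(H^{-1}\), and the second block is
worth only \(\kappa H^{-2}<\alpha H^{-1}\) to her. She must receive a good from
block one or three.

Fix a deterministic rule, and let \(G\) be the set of agents who receive goods
from the first block. Then \(|G|\le\kappa\), and \(G\) does not depend on the
types. Let \(X\) count the rising agents in \(G\) together with the falling
agents outside \(G\). Thus \(X\sim\operatorname{Bin}(n,\frac12)\).

Suppose that, for some choice of types, the rule succeeds on both inputs. Its
decisions on the first two blocks are the same in both runs. On the long input,
every agent outside \(G\) therefore holds a good from block two. Every falling
agent outside \(G\) also holds a good from block three, and every rising agent
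in \(G\) holds a good from block two or three. Counting these goods gives
\(n-|G|+X\le2\kappa\), and hence
\[
 X\le3\kappa-n\le\frac n2+\frac{3(d-n+1)}2.
\]
Whenever \(X\) is larger, the rule fails on at least one of the two inputs.
Yao's principle gives the stated bound. Along any sequence with
\(d-n=O(\sqrt n)\), the central limit theorem keeps this bound away from zero.
\end{proof}

\section{Conclusion}

Against a non-adaptive adversary, randomization provides share guarantees
without any information about future goods. As the number of agents grows, the
optimal fraction of the \(1\)-out-of-\(d\) MMS is \(\min\{1,(d-n)/n\}\), up to
an additive \(o(1)\). High-probability fairness and expected realized fairness
give the same curve. One ex-ante envy-free algorithm attains all of it, and
knowing the horizon, the total values, and the maximum values does not raise
it.

The remaining questions concern lower-order terms. A positive factor with high
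probability needs \(d-n=\omega(\sqrt n)\), and \(\HP\) provides one for some
\(d-n=O((n\log n)^{2/3})\). We leave the correct exponent open. At \(d=n\),
our lower bound on the expected factor is vacuous. It would be interesting to
know whether the optimal expected realized MMS factor is polynomially small,
as it is for identical valuations.

\end{document}
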